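# The price of blindness for detecting signals that are less present than absent in white Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ independent observations, of fixed dimension $d$, is white Gaussian noise with standard deviation $\sigma$, to which a signal of norm at least $\alpha$ is added with probability at most one half. The signal distributions are unknown. A test that knows $\sigma$ and $\alpha$ can guarantee an error rate $V(\alpha/\sigma)$, and this bound is sharp. We determine by how much it must be exceeded, in the worst case, when the test is told less.

If $\alpha$ is known and $\sigma$ lies in a known compact interval, the least possible excess is asymptotic to an explicit constant times $1/m$. If only $\sigma$ is known, it is of order $\sqrt{(\log m)/m}$. If neither is known, it equals $\exp(-(\kappa_d+o(1))\sqrt{\log m})$. Blind detection thus recovers the bound uniformly over all signal-to-noise ratios, but at no polynomial speed. For $d\ge3$, the constant is given by $V(\kappa_d)=P(\chi_d^2>d)$. Dimensions one and two are exceptional, and their constants are also determined.

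**Keywords.** Adaptation, binary hypothesis testing, blind detection, minimax risk, moment problem, noise standard deviation, thresholding.

## 1 Introduction

A receiver that listens to non-cooperating emitters must decide which of its observations contain a signal, without a statistical model of the signals. Two weak assumptions suffice for a guarantee: the signals are less present than absent, and their norms are at least $\alpha$. In white Gaussian noise with standard deviation $\sigma$, Pastor, Gay and Groenenboom [12] give a threshold $\sigma\xi(\alpha/\sigma)$ whose probability of error never exceeds a sharp bound $V(\alpha/\sigma)$.

This threshold requires two numbers that the receiver may not have. Pastor [11] replaces $\sigma$ by an estimate, and his simulations suggest that the resulting Essential Supremum Test nearly keeps the guarantee. He also suggests that $\alpha$ could be dispensed with. A later estimate of $\sigma$ for signals less present than absent is proposed in [13].

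We ask how much each of the two numbers is worth. In other words, how closely can the best test approach $V(\alpha/\sigma)$ when one of them, or both, is withheld?

Results on estimation do not settle this. Without a minimum amplitude, the minimax error for $\sigma^2$ is of order $1/\log m$ when a fixed fraction of the observations carry signals ([7, 9]; see also [4]). In a one-dimensional mixture with an isolated atom, it is still slower than every power of $m$ [10]. However, signals that make $\sigma$ hard to estimate may be easy to detect.

Results on decisions concern other settings. Classical compound decision theory [8] assumes that the distributions under the two hypotheses are known. The minimax Hamming risk is studied in [3], where adaptation to amplitude and sparsity is obtained for exact and almost full recovery with known noise level. A limit to such adaptation for sparse signals appears in [1]. False discovery rate control with an unknown null distribution is treated in [15]. To our knowledge, the cost of blindness relative to $V$ has not been considered.

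Section 2 states the answer. Withholding one number costs a power of $m$, up to a logarithm, whereas withholding both costs $\exp(-(\kappa_d+o(1))\sqrt{\log m})$. Section 3 presents the blind test, section 4 treats sinusoidal carriers, and section 5 lists what remains open. The main proofs are in the appendix.

Several tools are borrowed. Matching moments to imitate a change of variance is used in [6, 10, 17], and matching Fourier transforms in [4, 7]. In [10], a remote mixture component conceals a change of variance. Obtaining indistinguishable pairs by duality follows [14]. The weight in appendix B is built from the classical Dolph–Chebyshev window in its continuous form.

## 2 A limit theorem for the error rate of blind tests

### 2.1 Notations and terminology

The dimension $d$ is fixed and $|\cdot|$ is the Euclidean norm. We observe $U_k=\varepsilon_k\Lambda_k+X_k\in\mathbb R^d$ for $1\le k\le m$, where $\varepsilon_k\in\{0,1\}$. Given $\sigma,\alpha>0$, we assume the following.

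**(Ass. 1)** The $3m$ variables $\varepsilon_k,\Lambda_k,X_k$ are independent, and $X_k\sim\mathcal N(0,\sigma^2\mathbf I_d)$.

**(Ass. 2)** $P(\varepsilon_k=1)\le1/2$ for every $k$.

**(Ass. 3)** $|\Lambda_k|\ge\alpha$ almost surely for every $k$.

The observations need not be identically distributed, and no moments are assumed.

Let $G_s$ denote the law $\mathcal N(0,s\mathbf I_d)$ and its density. Put $G=G_1$, let $Z\sim G$, and let $\mathbf e$ be the first coordinate vector. Write $F_\lambda$ and $f_\lambda$ for the distribution function and density of $|Z+\lambda\mathbf e|$. With $\Psi(z)=\log{}_0F_1(d/2;z^2/4)$,

$$f_\lambda(h)=f_0(h)\,e^{\Psi(\lambda h)-\lambda^2/2}.$$

Put $a(h)=1-F_0(h)$. The thresholding function and the bound of [12] are defined by

$$\Psi(\rho\,\xi(\rho))=\rho^2/2,\qquad \xi(0)=\sqrt d,\qquad V(\rho)=\tfrac12\big[a(\xi(\rho))+F_\rho(\xi(\rho))\big].$$

A *test* $\mathcal T=(\mathcal T_1,\dots,\mathcal T_m)$ is any measurable map from the $m$ observations into $\{0,1\}^m$. Its *Binary Error Rate* and its *excess* are

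$$\mathrm{BER}=\frac1m\sum_{k=1}^mP(\mathcal T_k\ne\varepsilon_k),\qquad \mathcal E_m(\mathcal T;\sigma,\alpha)=\sup\mathrm{BER}-V(\alpha/\sigma),$$

where the supremum is over all laws satisfying (Ass. 1–3).

The function $\psi(h)=hf_0(h)$ satisfies $\psi'(h)=(d-h^2)f_0(h)$, so it decreases to $0$ on $[\sqrt d,\infty)$. For $\gamma\in(0,1]$, define $h_\gamma\ge\sqrt d$ and $R(\gamma)>0$ by

$$\psi(h_\gamma)=\gamma\,\psi(\sqrt d),\qquad V(R(\gamma))=a(h_\gamma),$$

and put $h_0=R(0)=\infty$. By lemma A.1, $R$ is well defined and decreasing. In particular, $V(R(1))=P(\chi^2_d>d)$.

Finally, let $y_2\approx1.6277$ and $y_3\approx1.6066$ be the smallest roots of

$$Q_2(y)=y^2-9y+12,\qquad Q_3(y)=y^3-30y^2+195y-240.$$

### 2.2 The theoretical results

**Theorem 2.1** *Under (Ass. 1–3), as $m\to\infty$,*

$$\inf_{\mathcal T}\ \sup_{\sigma,\alpha>0}\mathcal E_m(\mathcal T;\sigma,\alpha)=\exp\Big(-(\kappa_d+o(1))\sqrt{\log m}\Big),$$

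*where*

$$\kappa_1=\frac{R(y_3/2)}5,\qquad \kappa_2=\frac{R(1)}2,\qquad \kappa_d=R(1)\quad(d\ge3).$$

*The same holds if $\sigma$ is restricted to a compact interval $\Sigma\subset(0,\infty)$ with non-empty interior.*

Numerically, $\kappa_1\approx0.52$, $\kappa_2\approx0.66$ and $\kappa_3\approx1.28$. The denominators $5$, $2$ and $1$ count the Gaussian moments $E|Z|^2,E|Z|^4,\dots$ that a signal present half of the time can reproduce.

The next theorem shows that neither unknown alone causes this slow rate. Let $J(\rho)$ be the Fisher information at $s=1$ of the family of densities $y\mapsto\frac1{2s}(f_0+f_{\rho/s})(y/s)$. With $\xi=\xi(\rho)$, set

$$K(\rho)=\frac{\rho\,\Psi'(\rho\xi)\,f_0(\xi)\,\big(\xi-\rho\xi'(\rho)\big)^2}{4J(\rho)}\in(0,\infty).$$

**Theorem 2.2** *Assume (Ass. 1–3).*

*(i) There is $c>0$ such that, for every $\sigma>0$ and all large $m$,*

$$c\sqrt{\frac{\log m}m}\le\inf_{\mathcal T}\sup_{\alpha>0}\mathcal E_m(\mathcal T;\sigma,\alpha)\le5\sqrt{\frac{\log m}m}.$$

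*(ii) For every $\alpha>0$ and every $\Sigma$ as in theorem 2.1,*

$$\lim_{m\to\infty}m\,\inf_{\mathcal T}\sup_{\sigma\in\Sigma}\mathcal E_m(\mathcal T;\sigma,\alpha)=\max_{\sigma\in\Sigma}K(\alpha/\sigma).$$

## 3 A test that needs neither the noise standard deviation nor the minimum amplitude

### 3.1 Acceptable threshold heights

A *model* is a triple $M=(\sigma,\alpha,\mu)$, where $\mu$ is a rotation-invariant probability measure on $\mathbb R^d$ with

$$p:=1-\mu(\{0\})\le1/2,\qquad\mu(\{0<|u|<\alpha\})=0.$$

Put $\rho=\alpha/\sigma$, $h_M=\sigma\xi(\rho)$ and $P_M=\mu*G_{\sigma^2}$. Let $F_M$ be the distribution function of the norm under $P_M$. Primes will refer to a second model $M'$. Define

$$g(\lambda,h)=F_0(h)-F_\lambda(h),\qquad W(\rho)=\max_hg(\rho,h)=g(\rho,\xi(\rho))=1-2V(\rho),$$

$$D_M(h)=F_0(h/\sigma)-F_M(h)=\int g(|u|/\sigma,h/\sigma)\,d\mu(u)\ge0.$$

The decision $I(|U|>h)$, where $h\in[0,\infty]$, has probability of error

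$$e_M(h)=(1-p)\big(1-2F_0(h/\sigma)\big)+F_M(h).\tag{1}$$

Hence

$$r_M(h):=e_M(h)-V(\rho)=(1-2p)\big(a(h/\sigma)-V(\rho)\big)+pW(\rho)-D_M(h).\tag{2}$$

Lemma A.1 gives $D_M(h_M)\ge pW(\rho)$ and $r_M(h_M)\le0$, which is the guarantee of [12].

Each ratio $f_\lambda/f_0$ is non-decreasing, so $e_M'$ changes sign at most once, from negative to positive. For $r\ge0$, the set of *acceptable heights*

$$I_r(M)=\{h\in[0,\infty]:r_M(h)\le r\}$$

is therefore a closed interval containing $h_M$.

### 3.2 The consensus test

Put $\delta_m=\sqrt{(\log m)/m}$. Call two models *close* if $\|F_M-F_{M'}\|_\infty\le2\delta_m$.

Let $\widehat F$ be the empirical distribution function of the $|U_k|$. Let $\mathcal M$ consist of all models whose pair $(\sigma,\alpha)$ lies in a given set $\Theta$. The *consensus test* is $\mathcal T_k=I(|U_k|>\widehat h)$, where

$$\widehat h=\sup\big\{\min I_r(M):M\in\mathcal M,\ \|F_M-\widehat F\|_\infty<\delta_m\big\},\qquad\sup\emptyset=0.$$

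This is the lowest height that no plausible model finds too low. It is lower semicontinuous in the data, hence measurable.

**Proposition 3.1** *If $I_r(M)\cap I_r(M')\ne\emptyset$ for all close $M,M'\in\mathcal M$, then the excess of the consensus test is at most $r+C/\sqrt m$ throughout $\Theta$, where $C$ is an absolute constant.*

PROOF: Let $\mu$ be the average, over $k$ and over rotations, of the laws of $\varepsilon_k\Lambda_k$, and let $M$ be the corresponding model. Then $E\widehat F=F_M$, and the fraction of errors made at a fixed height $h$ has mean $e_M(h)$.

By symmetrization and the maximal inequality for a simple random walk, both processes have expected uniform deviation $O(m^{-1/2})$. The bounded differences inequality then gives

$$P(\|\widehat F-F_M\|_\infty\ge\delta_m)=o(1/m).\tag{3}$$

Outside this event, $\widehat h\ge\min I_r(M)$. Moreover, every $M'$ entering the supremum is close to $M$, so $\min I_r(M')\le\max I_r(M)$. Thus $\widehat h\in I_r(M)$, and the uniform deviation bound concludes the proof. ■

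The upper bound of theorem 2.1 now follows from the next statement, proved in appendix C.

**Proposition 3.2** *Let $0<\kappa<\kappa_d$ and $r=e^{-\kappa\sqrt{\log m}}$. For large $m$, any two close models satisfy $I_r(M)\cap I_r(M')\ne\emptyset$.*

## 4 Application to modulated sinusoidal carriers

For $d=2$, a rotation-invariant signal is a carrier with uniform phase and random amplitude. Here $a(h)=e^{-h^2/2}$, so

$$V(2\kappa_2)=1/e.$$

The factor $2$ arises because an on-off carrier $S$ of constant amplitude, present half of the time, satisfies $E|S|^4=2(E|S|^2)^2$, as Gaussian noise does.

Suppose that a worst-case excess $\eta\to0$ is required. The number of observations needed is:

- of order $1/\eta$ if $\alpha$ is known and $\sigma\in\Sigma$;
- of order $\eta^{-2}\log(1/\eta)$ if $\sigma$ is known;
- $\exp\big((\kappa_2^{-2}+o(1))\log^2(1/\eta)\big)$, with $\kappa_2^{-2}\approx2.3$, if neither is known.

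The obstruction, constructed in appendix D, consists of two scenes. In the first, half of the observations contain a very weak carrier, and reaching $V$ requires alarms on about a fraction $1/e$ of the observations. In the second, the noise is slightly stronger and carriers are rare, but their amplitudes exceed $2\kappa_2\sigma$, so that $V$ forbids this many alarms. Rare strong carriers can be arranged in both scenes so as to make them indistinguishable.

## 5 Perspectives and extensions

The lower bounds apply to all tests, including those built on the estimates of [11, 13]. We do not claim that these particular tests attain them. The results are asymptotic, and we have not studied the computational cost of the consensus test. The sharp constant in theorem 2.2 (i) remains to be found, as does the analogue of $\kappa_d$ for other bounds on the probabilities of presence.

## Appendix

The positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on $d$ and on parameters that have been fixed.

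### A Preliminary results

**Lemma A.1**

*(i) The function $g$ is smooth in $(\lambda^2,h)\in[0,\infty)\times(0,\infty)$. Its derivative in $\lambda^2$ is positive and equals $\psi(h)/(2d)$ at $\lambda=0$.*

*(ii) The function $\xi$ is non-decreasing and smooth in $\rho^2\ge0$, and $\xi-\rho\xi'>0$.*

*(iii) $V$ decreases continuously and strictly from $1/2$ to $0$, and $W(\rho)\sim\rho^2\psi(\sqrt d)/(2d)$ as $\rho\to0$.*

*(iv) $a(\xi(\rho))<V(\rho)$ for every $\rho\ge0$.*

PROOF: The function $\Psi$ is the log-Laplace transform of one coordinate of a uniform unit vector. Thus $A=\Psi'$ satisfies $0<A<1$ and $A'>0$ on $(0,\infty)$. Bessel's equation gives

$$A'=1-A^2-\frac{(d-1)A}z,\qquad A(z)=\frac zd-\frac{z^3}{d^2(d+2)}+O(z^5).$$

The divergence theorem gives $\partial_\lambda F_\lambda(h)=-f_\lambda(h)A(\lambda h)$, whence (i).

The implicit function theorem, applied to $\Psi(\rho h)/\rho^2=1/2$, shows that $\xi$ is smooth in $\rho^2$. We have $\Psi(z)=\sum_n\log(1+z^2/j_n^2)$, where the $j_n$ are the positive zeros of the Bessel function of order $d/2-1$. Hence $\Psi(z)/z^2$ decreases. With $z=\rho\xi$, it follows that $\xi^2=z^2/(2\Psi(z))$ increases. Differentiation gives

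$$\xi'=\frac1A-\frac z{2\Psi},\qquad\xi-\rho\xi'=\rho\Big(\frac z\Psi-\frac1A\Big),$$

and the last quantity is positive by strict convexity. This proves (ii). Statement (iii) follows from (i), (ii) and $g(\rho,\rho/2)\to1$.

For (iv), the function $F_\rho(\xi)-a(\xi)=2(V-a(\xi))$ tends to $0$ at infinity and has derivative $f_0(\xi)(2\xi'-A(z))$. It suffices to show that this derivative is negative, that is, $\Psi<zA/(2-A^2)$.

Put $v=zA'/A$ and $k=(1-A^2)/(1+A^2)$. Since $v+d-1=z(1-A^2)/A$,

$$zv'=(v+d-1)(1-v/k).$$

Near $0$, $v-k\sim4z^2/(d^2(d+2))>0$. At a first positive zero of $v-k$ we would have $(v-k)'=-k'>0$, which is impossible. Hence

$$v>k\ge\frac{(1-A^2)(2-A^2)}{2+A^2}.$$

The function $zA/(2-A^2)-\Psi$ vanishes at $0$, and its derivative is

$$\frac{A\,[\,v(2+A^2)-(1-A^2)(2-A^2)\,]}{(2-A^2)^2}>0.\qquad■$$

Let $\pi_x$ put mass $1/2$ at the origin and mass $1/2$ uniformly on the sphere of radius $\sqrt x$. The law $\pi_{\alpha^2}$ is least favourable, and we measure the distance to it by

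$$B_M=1-2p+\int_{u\ne0}\min\big(|u|^2/\sigma^2-\rho^2,\,1\big)\,d\mu(u).$$

For a radial function $\phi(u)=\tilde\phi(|u|^2)$, put $[\phi]=\|\tilde\phi\|_\infty+\|\tilde\phi'\|_\infty$. This is at most a constant times the $C^2$ norm of $\phi$. Directly from the definitions,

$$\Big|\int\phi\,d(\mu-\pi_{\alpha^2})\Big|\le2\max(1,\sigma^2)\,[\phi]\,B_M.\tag{4}$$

**Lemma A.2** *For every $\bar\rho<\infty$ there are $c,C>0$ such that, if $\sigma=1$, $\rho\le\bar\rho$ and $|h-h_M|\le c$, then*

$$r_M(h)\le-cB_M+\tfrac12\big(W(\rho)-g(\rho,h)\big)\le-cB_M+C\rho^2(h-h_M)^2.$$

PROOF: By (2),

$$r_M(h)=(1-2p)(a(h)-V(\rho))-\int_{u\ne0}\big(g(|u|,h)-g(\rho,h)\big)d\mu+p\big(W(\rho)-g(\rho,h)\big).$$

Lemma A.1 (i), (iv) and compactness bound the first two terms together by $-cB_M$. Finally, $g(\rho,h)/\rho^2$ is smooth in $(\rho^2,h)$, and its derivative in $h$ vanishes at $h_M$. ■

For the lower bounds, take independent observations from a model with $\sigma=1$ and an arbitrary test. Put $\tau(u)=m^{-1}\sum_kE[\mathcal T_k\mid U_k=u]$. The other observations are independent of $(U_k,\varepsilon_k)$, so

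$$\mathrm{BER}=p+(1-2p)\int\tau G-\int\tau\,(P_M-G).\tag{5}$$

### B Comparing close models

Let $\mathcal S_T$ be the space of real radial Schwartz functions whose Fourier transforms vanish for $|\omega|>T$. For every real $t$, the Fourier multiplier $e^{-t|\omega|^2/2}$ defines an operator $H_t$ on $\mathcal S_T$. For $t>0$ it is convolution with $G_t$.

Fix $\chi\in\mathcal S_1$ with $0<\chi\le\chi(0)=1$. For instance, normalize $\phi^2*\phi^2$ for a non-zero $\phi\in\mathcal S_{1/2}$.

Closeness is invariant under a common change of scale. We may therefore normalize any pair of models by $\sigma=1$ and $\sigma'^2=1+t$.

**Lemma B.1** *For close models, $T\ge1$ and $\phi\in\mathcal S_T$,*

$$\Big|\int\phi\,d\mu-\int H_t\phi\,d\mu'\Big|\le C\delta_mT^{d+3}e^{T^2/2}\int(1+|u|^2)|\phi(u)|\,du.\tag{6}$$

*Moreover, $|t|\le C/\log m$ for large $m$.*

PROOF: Put $k=H_{-1}\phi$. The left side is $|\int k\,d(P_M-P_{M'})|$. Integration by parts bounds it by $2\delta_m\int_0^\infty|\partial_1k(s\mathbf e)|\,ds$. Fourier inversion gives

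$$(1+s^2)|\partial_1k(s\mathbf e)|\le C\big\|(1-\partial_1^2)\big(\omega_1e^{|\omega|^2/2}\widehat\phi\,\big)\big\|_{L^1},$$

and (6) follows.

If $t>0$, take $T=\frac12\sqrt{\log m}$ and $\phi=\chi(T\cdot)$. Then $\frac12-o(1)\le\sup H_t\phi\le C(T^2t)^{-d/2}$. For $t<0$, exchange the models. ■

Fix $b>0$ and $\beta\in(0,1)$. Put $T=\beta\sqrt{\log m}$ and

$$w(u)=\chi(u)\,\frac{\cos^2\big(\frac{T-1}2\sqrt{|u|^2-b^2}\big)}{\cosh^2\big(\frac{T-1}2b\big)}.$$

The numerator extends to an entire function on $\mathbb C^d$ bounded by $e^{(T-1)(b+|\mathrm{Im}\,u|)}$. By the Paley–Wiener–Schwartz theorem, $w\in\mathcal S_T$. Also,

$$0\le w\le\chi,\qquad 1-w(u)\le CT|u|^2,\qquad w(u)\le Ce^{-bT}\chi(u)\ \text{ for }|u|\ge b.$$

The middle bound follows from $\cosh v/\cosh v'\ge e^{v-v'}$ for $0\le v\le v'$.

**Lemma B.2** *Along any sequence of close pairs with $m\to\infty$, $t\ge0$ and $\liminf\alpha'>b$, and for each fixed integer $j\ge0$,*

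$$\int|u|^{2j}w\,d\mu=(1-p')\,t^j\big(E|Z|^{2j}+O(Tt)\big)+O\big(p'e^{-bT}+m^{-c}\big).\tag{7}$$

PROOF: Apply (6) to $\phi=|u|^{2j}w$. Its right side is $O(m^{-c})$ because $\beta<1$. The middle bound on $w$ gives $H_t\phi(0)=t^j(E|Z|^{2j}+O(Tt))$. For $|u|\ge\alpha'$,

$$0\le H_t\phi(u)\le Ce^{-bT}+CP\big(\sqrt t\,|Z|>\alpha'-b\big).$$

The last term is $O(m^{-c})$ since $t\le C/\log m$. ■

### C Existence of a common acceptable height

Suppose that proposition 3.2 fails. Along a sequence $m\to\infty$ there are then close pairs with disjoint acceptable intervals. In particular,

$$r_M(h_{M'})>r,\qquad r_{M'}(h_M)>r.\tag{8}$$

We pass to subsequences freely, and assume that $\rho\to\rho_\infty$ and $\rho'\to\rho'_\infty$ in $[0,\infty]$. Every negative power of $m$ is negligible compared with every fixed power of $r$. The following three cases are exhaustive.

#### C.1 The limits are positive, and either distinct or both infinite

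Order the models so that $t\ge0$, and take $0<b<\min(\rho_\infty,\rho'_\infty)$. Eq. (7) with $j=1$ gives $t=O(e^{-bT})$. With $j=0$, it then gives $|p-p'|=O(Te^{-bT})$. By (1),

$$\|e_M-e_{M'}\|_\infty=O(Te^{-bT}).$$

Relabel the models so that $\rho\le\rho'$. Then

$$r_M(h_{M'})\le V(\rho')-V(\rho)+O(Te^{-bT}).$$

If the limits differ, this is eventually negative. If both are infinite, choose $b\beta>\kappa$, and it is eventually below $r$. Either way (8) is contradicted.

#### C.2 The limits are equal and finite

Order the models so that $B_M\ge B_{M'}$. Put $x=\alpha^2$, $x'=\alpha'^2$ and $\theta=|t|+|x-x'|$, so that $\theta\to0$. Since $|h_M-h_{M'}|\le C\theta$, lemma A.2 and (8) give

$$r+cB_M\le Cx\theta^2.$$

In particular, $\theta>0$ and $\delta_m=o(x\theta^2)$.

For fixed $L\ge1$ and $\phi\in\mathcal S_L$, the function $\Phi_\phi(x,t)=\int H_t\phi\,d\pi_x$ is smooth on $[0,\infty)\times\mathbb R$, and $[H_t\phi]\to[\phi]$. Eqs. (4) and (6) give

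$$|\Phi_\phi(x,0)-\Phi_\phi(x',t)|\le\big(C[\phi]+o(1)\big)x\theta^2,\tag{9}$$

where $C$ does not depend on $\phi$ or $L$.

*Suppose that $x\to x_\infty>0$.* Let $(v_1,v_2)\ne0$ be a limit point of $(x'-x,t)/\theta$. Dividing (9) by $\theta$ yields

$$2v_1\tilde\phi'(x_\infty)+v_2\big(\nabla^2\phi(0)+\nabla^2\phi(\sqrt{x_\infty}\,\mathbf e)\big)=0.$$

The choice $\phi=|u|^2(|u|^2-x_\infty)^3\chi$ gives $v_2=0$. The choice $\phi=(|u|^2-x_\infty)\chi$ then gives $v_1=0$, a contradiction.

*Suppose that $x,x'\to0$.* Multiply $\chi$ by a polynomial in $|u|^2$ to obtain $\chi_1=1+O(|u|^6)$. For $j=1,2,3$, put $\phi_j(u)=|u|^{2j}\chi_1(Lu)$. Then $[\phi_3]\le CL^{-4}$.

Let $S_j(x,t)$ be the homogeneous polynomial of degree $j$ that equals $\int|u|^{2j}d(\pi_x*G_t)$ for $t>0$. The derivatives of order $n$ of $\Phi_\phi$ at the origin depend only on the $n$-th Taylor coefficient of $\tilde\phi$. Hence the Taylor expansion of $\Phi_{\phi_j}-S_j$ has no term of degree below four.

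Put $s=x+x'+|t|\ge\theta$. By (9) and the mean value theorem,

$$|S_j(x,0)-S_j(x',t)|\le\big(C[\phi_j]+o(1)\big)s^2\theta.\tag{10}$$

Since $S_1=x/2+dt$, this gives $(x-x')/2-dt=o(\theta)$. Thus eventually $|t|\le|x-x'|$, so that $x\ne x'$ and $s^2\theta\le11|x^3-x'^3|$.

We now use the identity

$$S_3-\frac{3(d+4)}dS_1S_2+\frac{2(d+2)(d+4)}{d^2}S_1^3=\frac{4-3d}{2d^2}\,x^3.$$

Its left side is a multiple of the sixth cumulant of one coordinate, so it does not depend on $t$. Its value follows from $S_j(x,0)=x^j/2$.

Subtract the identities at $(x,0)$ and $(x',t)$. By (10), the product terms contribute $O(s^3\theta)$. Therefore

$$\frac{|4-3d|}{2d^2}\,|x^3-x'^3|\le\big(CL^{-4}+o(1)\big)|x^3-x'^3|,$$

which is false for large $L$.

#### C.3 Exactly one limit is zero

Order the models so that $\rho_\infty=0<\rho'_\infty$, and put $x=\rho^2$.

*Step 1: orders of magnitude.* We have $h_{M'}\ge\sqrt d-o(1)$, $a(\sqrt d)<1/2$ and $V(\rho)\to1/2$. Hence (2) and (8) give

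$$r+c(1-2p)+D_M(h_{M'})\le pW(\rho)\le Cx.\tag{11}$$

In particular, $p\to1/2$ and $\delta_m=o(x)$.

For fixed $L$, take $\phi(u)=|u|^2\chi(Lu)\le CL^{-2}$. Then $H_t\phi(0)=dt+O(t^2)$ and $\|H_t\phi-\phi\|_\infty\to0$. By (6),

$$0\le\int\phi\,d\mu\le(1-p')\,dt+CL^{-2}p'+o(|t|+p'+x),\tag{12}$$

with $C$ independent of $L$. As $L$ is arbitrary, $t^-:=\max(-t,0)=o(p'+x)$. Next,

$$p'W(\rho')\le D_{M'}(h_{M'})\le D_M(h_{M'})+Ct^-+2\delta_m.$$

Since $W(\rho')$ is bounded away from $0$, (11) yields $p'=O(x)$.

Eq. (6) now gives $\int\chi(Lu)\,d\mu\to1$, and so $\int\phi\,d\mu\ge x(1/2+o(1))$. Comparing with (12), we find that $t>0$ eventually and that, along a subsequence,

$$\frac x{2dt}\to\gamma\in[0,1],\qquad r+p'=O(t).$$

*Step 2: $\rho'_\infty\ge R(\gamma)$.* Otherwise $a(h_\gamma)<V(\rho'_\infty)$. Since $p'\to0$, we have $r_{M'}(h)=a(h)-V(\rho'_\infty)+o(1)$ uniformly in $h$.

If $\gamma=1$, then $h_M\to h_\gamma$, which contradicts (8).

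If $\gamma<1$, fix $h\in(\sqrt d,h_\gamma)$ with $a(h)<V(\rho'_\infty)$. This height is eventually acceptable for $M'$. For $M$,

$$D_M(h)\ge F_0(h)-F_0(h/\sigma')-2\delta_m=\tfrac t2\psi(h)+o(t),\qquad pW(\rho)=\tfrac t2\gamma\psi(\sqrt d)+o(t).$$

Since $\psi(h)>\gamma\psi(\sqrt d)$, (2) gives $r_M(h)<0$. The two intervals therefore meet, a contradiction.

*Step 3: the weak signals reproduce too many Gaussian moments.* Put $N=1$ if $d\ge3$, and $N=2$ if $d=2$. If $d=1$, put

$$N=2\ \text{ for }2\gamma>y_2,\qquad N=4\ \text{ for }y_3<2\gamma\le y_2,\qquad N=5\ \text{ for }2\gamma\le y_3.$$

In all cases $R(\gamma)\ge N\kappa_d$, because $R$ decreases. For $d=1$, this also uses $R(1)/2>\kappa_1$ and $R(y_2/2)/4>\kappa_1$. These inequalities follow from $\xi(\rho)=\rho^{-1}\operatorname{arcosh}e^{\rho^2/2}$ and the normal distribution function, which give

$$1.4<R(1)<1.5,\qquad 2.5<R(y_2/2)<R(y_3/2)<2.7.$$

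We can therefore fix $b<\rho'_\infty$ and $\beta<1$ with $b\beta>N\kappa$. Put $\epsilon=p'e^{-bT}+m^{-c}$. Step 1 gives $T^3\epsilon=o(t^{N+1})$.

Let $\nu$ be the image of $w\,d\mu$ under $u\mapsto|u|^2/t$. It has mass $1-p\ge1/2$ at $0$, and the rest lies on $[x/t,\infty)$. By (7),

$$\int y^jd\nu=E|Z|^{2j}+O(Tt+\epsilon t^{-j}),\qquad Tt=O(1/T).\tag{13}$$

Let $\nu_+$ be twice the restriction of $\nu$ to $(0,\infty)$. Its mass tends to $1$, and its $j$-th moment tends to $2E|Z|^{2j}$ for $1\le j\le N+1$.

*If $d\ge3$,* the Cauchy–Schwarz inequality for $\nu_+$ gives $(2d)^2\le2d(d+2)$, which is false.

*If $d=2$,* the variable $|Z|^2/2$ is standard exponential. Let $\mathcal L_j$ be the Laguerre polynomials, which are orthonormal for this law and equal $1$ at $0$. Put $\eta=T^{3/2}t\to0$ and

$$Q(y)=(\mathcal L_0+\mathcal L_1+\eta\mathcal L_2)(y/2).$$

The coefficients of $y^3$ and $y^4$ in $Q^2$ are $O(\eta)$ and $O(\eta^2)$. By (13),

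$$\tfrac12(2+\eta)^2\le\int Q^2d\nu=2+\eta^2+O(Tt+T^3\epsilon t^{-2})=2+o(\eta),$$

which is false.

*If $d=1$,* let $\mathcal I$ be the linear functional whose values at $1,y,\dots,y^6$ are

$$1,\ 2,\ 6,\ 30,\ 210,\ 1890,\ 20790.$$

It is the limit of $\nu_+$ on polynomials of degree at most $N+1$. Its monic orthogonal polynomials are $1$, $y-2$, $Q_2$ and $Q_3$, and its values at their squares are $1$, $2$, $12$ and $-2160$. The negative value excludes $N=5$.

In the other two cases, $N+1=2n-1$ and $2\gamma>y_n$, with $n=2$ or $3$. Put $Q=Q_n/(y-y_n)$. By orthogonality,

$$0\le\int(y-x/t)\,Q^2\,d\nu_+\longrightarrow(y_n-2\gamma)\,\mathcal I(Q^2)<0.$$

This last contradiction proves proposition 3.2. ■

### D Two indistinguishable models that require different decisions

We prove the lower bound of theorem 2.1. Let $(\gamma,N)$ be $(y_3/2,5)$, $(1,2)$ or $(1,1)$ according as $d=1$, $d=2$ or $d\ge3$. Thus $\kappa_d=R(\gamma)/N$. Fix $b>R(\gamma)$ and, this time, $\beta>1$. Define

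$$T=\beta\sqrt{\log m},\qquad t^N=T^{-2N-4}e^{-bT},\qquad s=t/T.$$

*Step 1: the weak signals.* For $d\ge2$, let $\Gamma$ be the point mass at $2d/(1-s)$.

For $d=1$, let $\Gamma$ be the three-point probability law with moments $2EZ^{2j}/(1-s)$ for $1\le j\le5$. Gauss quadrature provides such a law whenever the $3\times3$ Hankel matrix of moments is positive definite. This holds for small $s$ by the computation in C.3, and the nodes converge to the roots of $Q_3$.

In every dimension, $\min\operatorname{supp}\Gamma\to2d\gamma$. Let $\nu$ be the rotation-invariant probability law with mass $(1+s)/2$ at $0$ and with $|u|^2/t\sim\Gamma$ otherwise. Then $\int|u|^{2j}d(\nu-G_t)=0$ for $0\le j\le N$, except when $d=j=2$, where the integral is $O(st^2)=O(t^3)$.

*Step 2: the rare signals.* We use two classical facts [2, Theorems 6.2.4 and 11.1.2]. If an entire function $F$ of exponential type at most $T$ is bounded by $1$ on $\mathbb R$, then $|F(z)|\le e^{T|\mathrm{Im}\,z|}$ everywhere and $|F'|\le T$ on $\mathbb R$.

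Let $\phi\in\mathcal S_T$. The first fact, applied to $z\mapsto\tilde\phi(z^2+b^2)$, gives

$$\|\phi\|_\infty\le e^{bT}\sup_{|u|\ge b}|\phi(u)|.$$

The second gives $\|H_{-t}\phi\|_\infty\le e^{dtT^2/2}\|\phi\|_\infty$. Together with Taylor's formula along a ray and step 1, it also gives

$$\Big|\int H_{-t}\phi\,d(\nu-G_t)\Big|\le C(T^2t)^{N+1}\|\phi\|_\infty\le\frac{Ct}{T^2}\sup_{|u|\ge b}|\phi(u)|.$$

By the Hahn–Banach and Riesz theorems, this functional of $\phi$ is represented by a signed measure $\zeta$ on $\{|u|\ge b\}$, of total variation at most $Ct/T^2$. Averaging makes $\zeta$ rotation-invariant.

The measure $\Delta=\nu-G_t-\zeta*G_t$ then annihilates $\mathcal S_T$, so $\widehat\Delta(\omega)=0$ for $|\omega|\le T$. In particular, the positive and negative parts $\zeta^\pm$ have equal masses.

*Step 3: the models.* Put $k_0(u)=(1+|u|)^{-d-1}$ and $k=|\Delta|*k_0$, so that $\int k\le C$. Let $\mu_0$ have density $t^2k(u)I(|u|\ge b)$. With a common normalizing factor $q=1-O(t/T^2)$, define the probability measures

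$$\mu'=q\,(\delta_0+\zeta^++\mu_0),\qquad\bar\mu=q\,\big(\nu+(\zeta^-+\mu_0)*G_t\big),$$

where $\delta_0$ is the Dirac mass at the origin. Then $\bar\mu-\mu'*G_t=q\Delta$.

Put $\alpha^2=t\min\operatorname{supp}\Gamma\sim2d\gamma t$. The mass of $\bar\mu$ on $\{0<|u|<\alpha\}$ is $O(e^{-c/t})=o(1/m)$. Move it to the origin and call the result $\mu$. Since $q(1+s)\ge1$ for large $m$,

$$M=(1,\alpha,\mu)\qquad\text{and}\qquad M'=(\sqrt{1+t},\,b,\,\mu')$$

are models, with $1-2p=o(t)$ and $p'=o(t)$.

*Step 4: indistinguishability.* Multiply $\widehat G$ by a fixed smooth function of $|\omega|-T$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[0,\infty)$. Let $G^\sharp$ be the inverse Fourier transform of the product. Then $\Delta*G=\Delta*G^\sharp$, and integration by parts gives

$$|G^\sharp|\le CT^Ce^{-(T-1)^2/2}k_0\le Cm^{-1/2-c}k_0.$$

Hence $|\bar\mu*G-P_{M'}|\le Cm^{-1/2-c}k$.

We have $k(v)\ge ck(u)$ for $|v-u|\le b+2$, and this set of $v$ contains a unit ball inside $\{|v|\ge b\}$. The component $\mu_0$ therefore ensures that $P_{M'}\ge ct^2k$. Consequently

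$$\int\frac{(\bar\mu*G-P_{M'})^2}{P_{M'}}\le Cm^{-1-2c}t^{-2}=o(1/m).$$

The total variation distance between $P_M^{\otimes m}$ and $P_{M'}^{\otimes m}$ thus tends to $0$. Also, $\|P_M-G_{1+t}\|_1=o(t)$.

*Step 5: the conflict.* Take any test, with $\tau$ as in (5). We have $G_{1+t}-G=\frac t2(|u|^2-d)G+O(t^2)$ in $L^1$. By (5) and lemma A.1 (iii), uniformly over tests,

$$\mathrm{BER}_M-V(\alpha)=\frac t2\Big(\psi(h_\gamma)-\int\tau(u)(|u|^2-d)G(u)\,du\Big)+o(t).$$

Since $b>R(\gamma)$, we can fix $h>h_\gamma$ with $a(h)>V(b)$.

If $\int\tau G\le a(h)$, the Neyman–Pearson lemma bounds the integral above by $\int_{|u|>h}(|u|^2-d)G=\psi(h)$. The excess under $M$ is then at least $ct$.

Otherwise, the expected fraction of alarms is at least $a(h)-o(1)$ under $M$, and hence under $M'$. As $p'\to0$, the excess under $M'$ is at least $a(h)-V(b)-o(1)$.

Every test therefore has worst-case excess at least

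$$ct=\exp\big(-(b\beta/N+o(1))\sqrt{\log m}\big).$$

Let $b\downarrow R(\gamma)$ and $\beta\downarrow1$. Only the noise levels $1$ and $\sqrt{1+t}$ were used, so a change of scale places both in any given $\Sigma$. Theorem 2.1 is proved. ■

### E The case of one known parameter

#### E.1 Proof of theorem 2.2 (i)

Take $\sigma=1$ and two close models with $\rho\le\rho'$. Each $g(\lambda,\cdot)$ is non-decreasing on $[0,\xi(\lambda)]$, so $D_{M'}$ has a maximizer $h\ge\xi(\rho')$. At this height,

$$a(h)\le V(\rho')\le V(\rho),\qquad D_M(h)\ge\max D_M-4\delta_m.$$

By (2), $r_{M'}(h)\le0$ and $r_M(h)\le4\delta_m$. Proposition 3.1 gives the upper bound.

For the lower bound, take $M=(1,\sqrt x,\pi_x)$ with $x=c_1\delta_m$. The chi-square divergence of $P_M$ from $G$ is

$$v=\tfrac14(e^{\Psi(x)}-1)\le Cx^2.$$

Choose $c_1>0$ so small that $(1+v)^m\le m^{1/4}$.

Consider a test whose excess is at most $\delta_m$ for all $\alpha$. Letting $\alpha\to\infty$ shows that its expected fraction of alarms under pure noise is at most $\delta_m$. By the Cauchy–Schwarz inequality, this fraction is at most $(m^{1/4}\delta_m)^{1/2}=o(1)$ under $M$. Thus $\int\tau G\to0$, and (5) gives

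$$\mathrm{BER}_M\ge\tfrac12-\Big(v\int\tau G\Big)^{1/2}=\tfrac12-o(x).$$

Since $V(\sqrt x)\le\frac12-cx$, the lower bound follows. ■

#### E.2 Proof of theorem 2.2 (ii)

Let $\ell_s$ be the density of the norm under the model $(s,\alpha,\pi_{\alpha^2})$. This smooth family has finite, positive and continuous Fisher information $i(s)=J(\alpha/s)/s^2$. Put $h(s)=s\xi(\alpha/s)$, so that $h'(\sigma)=\xi-\rho\xi'>0$. Taylor's formula gives, as $s-\sigma\to0$ and uniformly on $\Sigma$,

$$\tfrac12\big(W(\rho)-g(\rho,h(s)/\sigma)\big)=\big(K(\rho)i(\sigma)+o(1)\big)(s-\sigma)^2.\tag{14}$$

Let $\epsilon_m=C/\log m$, with $C$ large.

*Upper bound.* Fix $\eta>0$. Restrict the score $\partial_s\log\ell_s$ to a large bounded interval and normalize it. This gives functions $v_s$, for $s\in\Sigma$, that are uniformly bounded together with $\partial_sv_s$ and satisfy

$$\int v_s\,\partial_s\ell_s=1,\qquad\operatorname{Var}_{\ell_s}v_s\le\frac{1+\eta}{i(s)}.$$

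To set the threshold for $U_k$, use only the other $m-1$ observations. Let $\tilde\sigma$ be the supremum of the noise levels in $\Sigma$ of the models at distance less than $\delta_{m-1}$ from their empirical distribution function, or $\min\Sigma$ if there is none. By (3) and lemma B.1, $|\tilde\sigma-\sigma|\le\epsilon_m$ with probability $1-o(1/m)$.

Let $\bar v_s$ be the average of $v_s(|U_j|)$ over $j\ne k$. Let $\widehat\sigma$ minimize $|\bar v_{\tilde\sigma}-\int v_{\tilde\sigma}\ell_s|$ over $|s-\tilde\sigma|\le\epsilon_m$, and set

$$\mathcal T_k=I\big(|U_k|>h(\widehat\sigma)\big).$$

Write $B_j$ for the value of $B_M$ at the rotation-averaged model of $U_j$, and $\bar B_k$ for its average over $j\ne k$. Put

$$Y=\sup_{s\in\Sigma,\ |s-\sigma|\le\epsilon_m}|\bar v_s-E\bar v_s|.$$

Gaussian smoothing turns the bounded functions $v_s$ and $v_s^2$ into functions with bounded $C^2$ norms. By (4), the mean and variance of $v_s(|U_j|)$ thus differ by $O(B_j)$ from their values under $\ell_\sigma$. Bounding $Y$ by the deviation at $s=\sigma$ plus the integral of the absolute centred derivative, we obtain

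$$mEY^2\le(1+\eta)/i(\sigma)+C\bar B_k+o(1).$$

On the search interval, the map $s\mapsto\int v_{\tilde\sigma}\ell_s$ has derivative $1+o(1)$. When $|\tilde\sigma-\sigma|\le\epsilon_m$, it follows that

$$|\widehat\sigma-\sigma|\le\min\big(2\epsilon_m,\ (1+o(1))Y+C\bar B_k\big).$$

The inequality $z^2\le(z-b)_+^2+2zb$, valid for $z,b\ge0$, then gives

$$(\widehat\sigma-\sigma)^2\le(1+o(1))Y^2+C\epsilon_m\bar B_k.$$

The threshold is independent of $(U_k,\varepsilon_k)$. Lemma A.2 and (14) therefore yield, uniformly,

$$P(\mathcal T_k\ne\varepsilon_k)-V(\rho)\le-cB_k+o(1)\bar B_k+\frac{(1+\eta)K(\rho)+o(1)}m.$$

Since $\sum_k\bar B_k=\sum_kB_k$, the first two terms have a non-positive sum over $k$ for large $m$. Letting $\eta\to0$ proves the upper bound.

*Lower bound.* Fix $\sigma$ in the interior of $\Sigma$. Take independent observations from $(s,\alpha,\pi_{\alpha^2})$, with $|s-\sigma|\le L/\sqrt m$.

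Given a test and $m-1$ observations, insert in position $k$ a uniform vector of norm $y$. Let $\tau(y)$ be the conditional probability of an alarm in that position, averaged over $k$. Then

$$\mathrm{BER}-V(\alpha/s)=E\int\frac{|f_{\alpha/s}-f_0|(y/s)}{2s}\,\big|\tau(y)-I(y>h(s))\big|\,dy.$$

On the window $|y-h(\sigma)|\le\epsilon_m$, which contains $h(s)$ for large $m$, the weight in this integral is

$$\Big(\frac{2K(\rho)i(\sigma)}{h'(\sigma)^2}+o(1)\Big)|y-h(s)|.$$

With integrals taken over the window, define the estimator $\tilde h=h(\sigma)+\epsilon_m-\int\tau$. Rearrangement on each side of $h(s)$ gives

$$\int|y-h(s)|\,\big|\tau(y)-I(y>h(s))\big|\,dy\ge\tfrac12\big(\tilde h-h(s)\big)^2.$$

The family is differentiable in quadratic mean, and the directions of the observations carry no information on $s$. The local asymptotic minimax theorem ([5]; [16, Theorem 8.11]) therefore gives, for every sequence of estimators,

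$$\lim_{L\to\infty}\liminf_m\sup_{|s-\sigma|\le L/\sqrt m}mE\big(\tilde h-h(s)\big)^2\ge\frac{h'(\sigma)^2}{i(\sigma)}.$$

The lower limit of $m$ times the minimax excess is thus at least $K(\alpha/\sigma)$. The continuity of $K$ completes the proof. ■
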